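# StoSignSGD Without Ghost Iterates: A Short Pathwise Proof of the Regret Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

StoSignSGD (Yu et al., 2026) is a randomized sign method that converges on non-smooth objectives, where SignSGD can fail. Its main guarantee bounds the expected regret against the best point in hindsight by $(2+\sqrt2)D_\infty\|\mathbf L\|_1\sqrt T$. Because that point is random, the original proof first treats fixed comparators and then applies the result to a second, imaginary run of the algorithm. We give a direct proof that needs neither stage. One telescoping sum bounds the regret on every sample path by an expression free of the comparator, and one variance computation bounds its mean. With the same algorithm, step sizes and assumptions, the constant improves to $\frac12+\sqrt2$. The argument also absorbs oracle noise, which shortens the proof of the non-convex guarantee.

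## 1 Introduction

SignSGD (Bernstein et al., 2018) keeps one bit of each gradient coordinate. This compression is biased, and the method can fail on non-smooth convex problems (Karimireddy et al., 2019). Yu et al. (2026) remove the bias by adding uniform noise inside the sign, scaled in each coordinate by the largest gradient magnitude seen so far. Their main theorem (Theorem 1 there) states that the resulting method, StoSignSGD, satisfies
$$
\mathbb E\Big[\max_{\mathbf x\in\mathcal X}\mathrm{Regret}_T(\mathbf x)\Big]\le(2+\sqrt2)\,D_\infty\|\mathbf L\|_1\sqrt T .
$$
Their non-convex theory rests on this bound.

The difficulty is the maximum inside the expectation. The maximizer may depend on all the random signs, so unbiasedness does not remove the noise. The original proof, the only one we know of, has three stages:

1. It proves a regret theorem for a fixed comparator.
2. It repeats the telescoping for the random maximizer, which leaves an error term.
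3. It feeds the errors to a *ghost* copy of StoSignSGD, with its own iterates, buffer, random signs and step size. The first theorem is applied to this copy, and a martingale argument compares the two trajectories.

We show that the geometry makes the ghost unnecessary. The comparator meets the noise only through an inner product with the *sum* of the errors. Since the domain lies in a cube, that inner product is controlled by the absolute values of $d$ scalar martingales, and their variances suffice. The tools are classical. Our contribution is to show that they prove the whole theorem directly.

The results are as follows.

- We prove the regret bound from first principles, with constant $\frac12+\sqrt2$ (Theorem 1). The first and third stages above are replaced by the orthogonality of martingale differences.
- We deduce the non-convex guarantee (Theorem 2). Sign noise and oracle noise form one martingale, so the separate comparator construction and variance lemma of the original proof are not needed. The constant in the block length falls from $751$ to $36$.

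Earlier work and the origin of each tool are discussed in Appendix A.

## 2 Algorithms and Theoretical Results

The algorithms, assumptions and definitions in this section are those of Yu et al. (2026).

### 2.1 Preliminaries

**Notations.** For vectors, the product $\odot$, the order $\preceq$, and $|\cdot|$, $\max$ and $\operatorname{sign}$ act coordinate-wise. The value of $\operatorname{sign}(0)$ may be any fixed number in $[-1,1]$. For $\mathbf G\in\mathbb R^d_+$, put $\|\mathbf x\|_{\mathbf G}^2=\sum_iG_ix_i^2$. Let $\Pi_{\mathcal X}^{\mathbf G}[\mathbf y]$ be a point of the compact convex set $\mathcal X$ nearest to $\mathbf y$ in this seminorm, with ties broken by a fixed measurable rule.

If $\mathbf p=\Pi_{\mathcal X}^{\mathbf G}[\mathbf y]$ and $\mathbf x\in\mathcal X$, first-order optimality gives $\langle\mathbf G\odot(\mathbf y-\mathbf p),\mathbf p-\mathbf x\rangle\ge0$. Expanding $\|(\mathbf y-\mathbf p)+(\mathbf p-\mathbf x)\|_{\mathbf G}^2$ yields the usual inequality
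$$
\|\mathbf p-\mathbf x\|_{\mathbf G}^2\le\|\mathbf y-\mathbf x\|_{\mathbf G}^2. \tag{1}
$$

**Problem setup and assumptions.** The algorithm receives (sub)gradients $\mathbf g_1,\dots,\mathbf g_T$. Assumptions 1 and 3 are used in the convex case, and Assumptions 2–4 in the non-convex case.

**Assumption 1 (Convexity).** The losses are convex. The domain $\mathcal X\subseteq\mathbb R^d$ is non-empty, closed and convex, and its $\ell_\infty$-diameter is at most $D_\infty$, where $D_\infty>0$.

**Assumption 2 (Non-convexity).** The possibly non-convex objective $f:\mathbb R^d\to\mathbb R$ has a finite infimum $f^*$.

**Assumption 3 (Coordinate-wise Lipschitzness).** For some $\mathbf L\in\mathbb R_+^d$ and every $i$, we have $\mathbb E[\max_{t\le T}g_{t,i}^2]\le L_i^2$.

**Assumption 4 (Well-behavedness).** The function $f$ is differentiable, and $f(\mathbf y)-f(\mathbf x)=\int_0^1\langle\nabla f(\mathbf x+r(\mathbf y-\mathbf x)),\mathbf y-\mathbf x\rangle\,\mathrm dr$ for all $\mathbf x,\mathbf y$.

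### 2.2 Unbiased Stochastic Sign Operator

**Definition 1.** For $|\mathbf g|\preceq\mathbf G$, let $\mathcal S_{\mathbf G}(\mathbf g)=\operatorname{sign}(\mathbf g+\mathbf G\odot\mathbf n)$, where $\mathbf n$ is uniform on $[-1,1]^d$.

**Proposition 1.** *If $|\mathbf g|\preceq\mathbf G$, then $\mathbb E_{\mathbf n}[\mathbf G\odot\mathcal S_{\mathbf G}(\mathbf g)]=\mathbf g$.*

*Proof.* If $G_i=0$, both sides vanish in coordinate $i$. Otherwise the $i$-th sign has mean $2\,\mathbb P(n_i>-g_i/G_i)-1=g_i/G_i$. ∎

### 2.3 Convex Theory

In round $t$ the learner plays $\mathbf x_t\in\mathcal X$. An adversary, who may use $\mathbf x_t$ and the entire past, then supplies a loss $f_t$ and a subgradient $\mathbf g_t\in\partial f_t(\mathbf x_t)$. The regret is $\mathrm{Regret}_T(\mathbf x)=\sum_{t=1}^T(f_t(\mathbf x_t)-f_t(\mathbf x))$.

**Algorithm 1 (Online StoSignSGD).** Start from $\mathbf x_1\in\mathcal X$ and $\mathbf G_0=\mathbf 0$. After receiving $\mathbf g_t$, draw fresh noise $\mathbf n_t$ for the sign operator and set
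$$
\mathbf G_t=\max\{\mathbf G_{t-1},|\mathbf g_t|\},\qquad
\mathbf x_{t+1}=\Pi_{\mathcal X}^{\mathbf G_t}\big[\mathbf x_t-\eta_t\,\mathcal S_{\mathbf G_t}(\mathbf g_t)\big]. \tag{2}
$$

The main theorem follows. It is proved in Appendix B.1.

**Theorem 1.** *Under Assumptions 1 and 3, Algorithm 1 with $\eta_t=D_\infty/\sqrt{2t}$ satisfies*
$$
\mathbb E\Big[\max_{\mathbf x\in\mathcal X}\mathrm{Regret}_T(\mathbf x)\Big]
\le\mathbb E\Big[\max_{\mathbf x\in\mathcal X}\sum_{t=1}^T\langle\mathbf g_t,\mathbf x_t-\mathbf x\rangle\Big]
\le\Big(\frac12+\sqrt2\Big)D_\infty\|\mathbf L\|_1\sqrt T .
$$
*With $\eta_t\equiv D_\infty/\sqrt T$, the same holds with constant $\frac32$.*

This contains Theorem 1 of Yu et al. and its full version, their Theorem 6, in which the two constants are $2+\sqrt2$ and $3$.

**Remark 1.** The standard random-sign example shows that the order is optimal (Orabona, 2019, Chapter 5; Yu et al., 2026, Theorem 2). Take $\mathcal X=[-D_\infty/2,D_\infty/2]^d$ and $f_t(\mathbf x)=\xi_t\langle\mathbf L,\mathbf x\rangle$ with independent uniform signs $\xi_t$. Every learner then has expected regret $\frac12D_\infty\|\mathbf L\|_1\,\mathbb E|\sum_t\xi_t|$. This is at least $D_\infty\|\mathbf L\|_1\sqrt{T/8}$, since $\mathbb E|\sum_{t\le T}\xi_t|\ge\sqrt{T/2}$ (Szarek, 1976).

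### 2.4 Non-convex Theory

**Definition 2.** A point $\mathbf x$ is $(\delta,\epsilon)$-$\ell_{1,\infty}$-stationary if
$$
\|\nabla f(\mathbf x)\|_{1,\infty}^{[\delta]}:=\inf_{\mathbf y}\Big\{\|\mathbb E\nabla f(\mathbf y)\|_1+\delta\,\mathbb E\|\mathbf y-\mathbf x\|_\infty^2\Big\}\le\epsilon,
$$
where $\mathbf y$ ranges over random vectors with mean $\mathbf x$.

The non-convex method uses update (2) to choose its directions. We write $R$ for the radius that Yu et al. call $D_\infty$, to distinguish it from a diameter.

**Algorithm 2 (Non-convex StoSignSGD).** Let $T=KN$, $\mathbf x_0\in\mathbb R^d$, $\boldsymbol\Delta_1\in[-R,R]^d$ and $\mathbf G_0=\mathbf 0$. For $t=1,\dots,T$:

1. Draw a fresh $s_t\sim\mathrm{Exp}(1)$ and set $\mathbf x_t=\mathbf x_{t-1}+s_t\boldsymbol\Delta_t$.
2. Query a stochastic gradient $\mathbf g_t$ with conditional mean $\nabla f(\mathbf x_t)$.
3. Set $\mathbf G_t=\max\{\mathbf G_{t-1},|\mathbf g_t|\}$ and $\boldsymbol\Delta_{t+1}=\Pi^{\mathbf G_t}_{[-R,R]^d}[\boldsymbol\Delta_t-\eta_t\mathcal S_{\mathbf G_t}(\mathbf g_t)]$.

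Let $\bar{\mathbf x}^k$ be the average of $\mathbf x_t$ over the block $I_k=\{(k-1)N+1,\dots,kN\}$. Return $\bar{\mathbf x}=\bar{\mathbf x}^k$ for a uniformly random $k\in\{1,\dots,K\}$.

The next result is proved in Appendix B.2.

**Theorem 2.** *Suppose Assumptions 2–4 hold, and let $\delta,\epsilon,\Delta_f>0$ with $f(\mathbf x_0)-f^*\le\Delta_f$. Take any positive integer $N\ge36\|\mathbf L\|_1^2\epsilon^{-2}$, and set*
$$
K=\Big\lceil\frac{7\sqrt{14}\,\Delta_f\delta^{1/2}}{2\epsilon^{3/2}}\Big\rceil,\qquad
R=\frac{\sqrt\epsilon}{\sqrt{14\delta}\,N},\qquad
\eta_t=\frac{\sqrt2\,R}{\sqrt{((t-1)\bmod N)+1}} .
$$
*Then Algorithm 2 uses $KN$ stochastic gradients, and $\mathbb E\|\nabla f(\bar{\mathbf x})\|_{1,\infty}^{[\delta]}\le\epsilon$.*

The choice $N=\lceil751\|\mathbf L\|_1^2\epsilon^{-2}\rceil$ gives exactly the parameters of Theorem 3 of Yu et al. The choice $N=\lceil36\|\mathbf L\|_1^2\epsilon^{-2}\rceil$ gives
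$$
KN\le1886\,\Delta_f\|\mathbf L\|_1^2\,\delta^{1/2}\epsilon^{-7/2},
$$
where their constant is $39326$. Like theirs, this count uses $\lceil z\rceil\le2z$, so it presumes that both rounded quantities are at least $\frac12$.

## 3 Conclusion

The regret bound for StoSignSGD follows from one telescoping sum and one variance computation, provided the comparator is eliminated before expectations are taken. This removes the ghost run, improves the constants, and covers oracle noise with no further argument. As in the original work, the guarantees concern the algorithms without momentum.

## A Related Work

**Sign-based optimization.** Randomized signs that are unbiased after rescaling appear in Jin et al. (2020) and Safaryan and Richtárik (2021). Chzhen and Schechtman (2023, §2) give a short analysis of the uniform-noise version, for a known constant noise level and a fixed comparator. The running maximum in (2), and the theorems reproved here, are due to Yu et al. (2026).

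**Regret against a random comparator.** The telescoping in Appendix B.1 is that of Zinkevich (2003), with diagonal weights as in McMahan and Streeter (2010) and Duchi et al. (2011). Yu et al. use it too. Our potential is a compact way to write its summation by parts.

Ghost iterates come from Nemirovski et al. (2009), who work in general mirror-descent geometries. The alternative used here, bounding the norm of the summed noise, is also known. As we recall, the proceedings version of Flaxman et al. (2005) treats adaptive adversaries this way in the Euclidean setting; their arXiv version covers only oblivious adversaries. The same device appears in Cutkosky et al. (2023, §3.1) and Sadiev et al. (2023). Yu et al. apply it to the oracle noise in their non-convex proof, but use the ghost for the sign noise. We apply it once, to the two together.

**Non-smooth optimization.** The reduction from stationarity to regret is due to Cutkosky et al. (2023). Exponential scaling, identity (5) below, and the Euclidean form of Definition 2 are due to Zhang and Cutkosky (2024). We prove everything we need from these works.

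## B Analysis for StoSignSGD

### B.1 Proof of Theorem 1

We allow a warm start and noisy gradients. This does not change the proof, and Appendix B.2 needs both.

Run (2) from possibly random $\mathbf x_1\in\mathcal X$ and $\mathbf G_0\succeq\mathbf 0$. Let $(\mathcal F_t)$ be a filtration such that $\mathcal F_t$ determines $\mathbf x_1$, $\mathbf G_0$ and $(\mathbf g_s,\mathbf n_s)_{s<t}$, while $\mathbf n_t$ is independent of $(\mathcal F_t,\mathbf g_t)$. Put $\mathbf v_t=\mathbb E[\mathbf g_t\mid\mathcal F_t]$. For Theorem 1 alone, one may read $\mathbf v_t=\mathbf g_t$ throughout.

**Theorem 3 (Full version of Theorem 1).** *Let $\mathcal X$ be as in Assumption 1, let $\eta_1\ge\dots\ge\eta_T>0$ be deterministic, and suppose $\mathbb E[G_{T,i}^2]\le L_i^2$ for all $i$. Then*
$$
\mathbb E\Big[\max_{\mathbf x\in\mathcal X}\sum_{t=1}^T\langle\mathbf v_t,\mathbf x_t-\mathbf x\rangle\Big]
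\le\Big(A+\frac{D_\infty\sqrt T}{2}\Big)\|\mathbf L\|_1,
\qquad A:=\frac{D_\infty^2}{2\eta_T}+\frac12\sum_{t=1}^T\eta_t .
$$

*Proof.* Write $\hat{\mathbf g}_t=\mathbf G_t\odot\mathcal S_{\mathbf G_t}(\mathbf g_t)$ and $\mathbf e_t=\mathbf v_t-\hat{\mathbf g}_t$.

**Step 1: a pathwise bound.** Fix a sample path and any $\mathbf x\in\mathcal X$. Let $\Phi_0=0$ and
$$
\Phi_t=\sum_{i=1}^d\frac{G_{t,i}}{\eta_t}\Big(D_\infty^2-(x_{t+1,i}-x_i)^2\Big).
$$
Apply (1) to the update (2), expand the square, and divide by $\eta_t$. Since every sign has square at most $1$,
$$
2\langle\hat{\mathbf g}_t,\mathbf x_t-\mathbf x\rangle-\eta_t\|\mathbf G_t\|_1
\le\frac{\|\mathbf x_t-\mathbf x\|_{\mathbf G_t}^2-\|\mathbf x_{t+1}-\mathbf x\|_{\mathbf G_t}^2}{\eta_t}
=\Phi_t-\sum_{i=1}^d\frac{G_{t,i}}{\eta_t}\Big(D_\infty^2-(x_{t,i}-x_i)^2\Big).
$$
The last sum is at least $\Phi_{t-1}$, because its brackets are non-negative and $G_{t,i}/\eta_t$ is non-decreasing in $t$. Summing over $t$, and using $\Phi_T\le D_\infty^2\|\mathbf G_T\|_1/\eta_T$ and $\mathbf G_t\preceq\mathbf G_T$, gives
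$$
\sum_{t=1}^T\langle\hat{\mathbf g}_t,\mathbf x_t-\mathbf x\rangle\le A\|\mathbf G_T\|_1. \tag{3}
$$
Let $\mathbf c$ be the center of the smallest axis-parallel box containing $\mathcal X$, so that $\|\mathbf c-\mathbf x\|_\infty\le D_\infty/2$. Add to (3) the identity $\sum_t\langle\mathbf e_t,\mathbf x_t-\mathbf x\rangle=\sum_t\langle\mathbf e_t,\mathbf x_t-\mathbf c\rangle+\langle\sum_t\mathbf e_t,\mathbf c-\mathbf x\rangle$. As $\mathbf x$ was arbitrary,
$$
\max_{\mathbf x\in\mathcal X}\sum_{t=1}^T\langle\mathbf v_t,\mathbf x_t-\mathbf x\rangle
\le A\|\mathbf G_T\|_1+\sum_{t=1}^T\langle\mathbf e_t,\mathbf x_t-\mathbf c\rangle+\frac{D_\infty}2\Big\|\sum_{t=1}^T\mathbf e_t\Big\|_1. \tag{4}
$$

**Step 2: expectations.** The first term on the right of (4) has mean at most $A\|\mathbf L\|_1$. By Proposition 1 and the tower rule, $\mathbb E[\hat{\mathbf g}_t\mid\mathcal F_t]=\mathbf v_t$, so the $\mathbf e_t$ are martingale differences. The second term therefore has mean zero, as $\mathbf x_t$ is bounded and $\mathcal F_t$-measurable. For the third, martingale differences are orthogonal and a variance is at most a second moment, so
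$$
\Big(\mathbb E\Big|\sum_{t=1}^Te_{t,i}\Big|\Big)^2\le\sum_{t=1}^T\mathbb E[e_{t,i}^2]\le\sum_{t=1}^T\mathbb E[\hat g_{t,i}^2]\le T\,\mathbb E[G_{T,i}^2]\le TL_i^2 .
$$
Hence $\mathbb E\|\sum_t\mathbf e_t\|_1\le\sqrt T\|\mathbf L\|_1$, which proves the claim. ∎

To obtain Theorem 1, let $\mathcal F_t$ be the entire history just before $\mathbf n_t$ is drawn, so that $\mathbf v_t=\mathbf g_t$. Since $\mathbf G_0=\mathbf 0$, the moment condition is Assumption 3. The first inequality of Theorem 1 is the subgradient inequality. For the second, $\eta_t=D_\infty/\sqrt{2t}$ gives $A\le D_\infty\sqrt{2T}$, because $\sum_{t\le T}t^{-1/2}\le2\sqrt T$. The constant step size gives $A=D_\infty\sqrt T$. ∎

**Remark 2.** The ghost argument uses Assumption 3 only through $\mathbb E[G_{T,i}]\le L_i$. The theorem does not claim this extra generality, but our proof retains it when $\mathbf g_t$ is $\mathcal F_t$-measurable. Put $M_t=\sum_{s\le t}e_{s,i}$ and $Q_t=M_t^2/G_{t,i}$, with $0/0=0$. Since $|M_t|\le2tG_{t,i}$, the variable $Q_t$ is well defined and integrable. As $G_{t,i}$ is $\mathcal F_t$-measurable and non-decreasing, $\mathbb E[Q_t\mid\mathcal F_t]\le Q_{t-1}+G_{t,i}$. Cauchy–Schwarz then gives $\mathbb E|M_T|\le(\mathbb E Q_T\cdot\mathbb E G_{T,i})^{1/2}\le\sqrt T\,\mathbb E G_{T,i}$, which replaces the last display of Step 2.

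### B.2 Proof of Theorem 2

**Function values.** Condition on the history before $s_t$ is drawn, and let $h(r)=\langle\nabla f(\mathbf x_{t-1}+r\boldsymbol\Delta_t),\boldsymbol\Delta_t\rangle$. By Assumption 4, $f(\mathbf x_t)-f(\mathbf x_{t-1})=\int_0^{s_t}h(r)\,\mathrm dr$. Since $\mathbb P(s_t>r)=e^{-r}$, this has conditional mean $\int_0^\infty e^{-r}h(r)\,\mathrm dr$, which is also the conditional mean of $h(s_t)$. Fubini's theorem applies because $\mathbb E|h(s_t)|\le R\,\mathbb E\|\mathbf g_t\|_1<\infty$. Thus
$$
\mathbb E[f(\mathbf x_t)-f(\mathbf x_{t-1})]=\mathbb E\langle\nabla f(\mathbf x_t),\boldsymbol\Delta_t\rangle. \tag{5}
$$

**Averaged gradients.** On the block $I_k$, the directions $\boldsymbol\Delta_t$ follow (2) on $[-R,R]^d$. The diameter is $2R$, the $n$-th step size is $2R/\sqrt{2n}$, and the buffer runs from $\mathbf G_{(k-1)N}$ to $\mathbf G_{kN}\preceq\mathbf G_T$. Let $\mathcal F_t$ be the history just before $\mathbf g_t$ is queried, so that $\mathbf v_t=\nabla f(\mathbf x_t)$. Applying Theorem 3 and evaluating the maximum over the cube gives
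$$
\mathbb E\sum_{t\in I_k}\langle\nabla f(\mathbf x_t),\boldsymbol\Delta_t\rangle
+R\,\mathbb E\Big\|\sum_{t\in I_k}\nabla f(\mathbf x_t)\Big\|_1
\le(1+2\sqrt2)R\|\mathbf L\|_1\sqrt N .
$$
By (5), the first terms sum over $k$ to $\mathbb Ef(\mathbf x_T)-f(\mathbf x_0)\ge-\Delta_f$. Summing and dividing by $RKN$, we get
$$
\frac1K\sum_{k=1}^K\mathbb E\Big\|\frac1N\sum_{t\in I_k}\nabla f(\mathbf x_t)\Big\|_1
\le\frac{\Delta_f}{RKN}+\frac{(1+2\sqrt2)\|\mathbf L\|_1}{\sqrt N}. \tag{6}
$$

**Stationarity.** Let $Z_k$ be the sum of the last $N-1$ scalings $s_t$ in $I_k$, so that $\mathbb EZ_k^2=N(N-1)\le N^2$. Any two iterates of the block are within $\ell_\infty$-distance $RZ_k$. Hence $\|\mathbf x_t-\bar{\mathbf x}^k\|_\infty\le RZ_k$ for $t\in I_k$. In Definition 2 at the point $\bar{\mathbf x}^k$, take $\mathbf y=\mathbf x_t$ with $t$ uniform on $I_k$. Together with (6) and the parameter choices, this yields
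$$
\mathbb E\|\nabla f(\bar{\mathbf x})\|_{1,\infty}^{[\delta]}
\le\frac{\Delta_f}{RKN}+\frac{(1+2\sqrt2)\|\mathbf L\|_1}{\sqrt N}+\delta R^2N^2
\le\Big(\frac27+\frac{1+2\sqrt2}{6}+\frac1{14}\Big)\epsilon\le\epsilon,
$$
since $(1+2\sqrt2)/6<0.64<9/14$. ∎
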